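\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{An Elementary Consistency Proof for Biomarker Combinations That Maximize the True Positive Rate at a Fixed False Positive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagnostic test built from several biomarkers should detect as many cases as possible while keeping false positives at a tolerable level. Meisner, Carone, Pepe and Kerr proposed fitting such a test by maximizing a smoothed true positive rate under a bound on a smoothed false positive rate. They proved that, almost surely, the fitted rule meets the bound in the limit and attains the best true positive rate available to a linear rule. We give a short, self-contained proof of their theorem, in which the only probabilistic limit theorem is the strong law of large numbers for proportions. Two of the five original conditions are not needed, and the argument also covers the data-driven tuning used in practice.

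\medskip\noindent
Biomarker combinations; Consistency; False positive rate; Neyman--Pearson classification; True positive rate.
\end{abstract}

\section{Introduction}

When no single biomarker separates diseased from nondiseased individuals well enough, investigators often form a weighted sum of several and compare it with a threshold. The clinical setting typically dictates how large a false positive rate (FPR) can be tolerated. The weights and threshold should then make the true positive rate (TPR) as high as that limit allows.

\citet{meisner2019} introduced a distribution-free estimator for this problem and established its almost sure consistency. Their proof controls sampling error by Vapnik--Chervonenkis (VC) theory, and smoothing bias by integration by parts and a change of variables. It then shows that the estimated feasible set approaches the true one in Hausdorff distance, and transfers this convergence to the optimal values through a lemma on near-maximizers.

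We prove the same theorem without any of these steps. A grid of small cubes controls sampling error and smoothing bias together, in one inequality. The estimated feasible set then lies between the true feasible sets for two nearby FPR levels, so it is enough to know that the best attainable TPR is continuous in the level. The complete proof, in Appendix A, takes about a page.

\section{Background}

\subsection{Operating Characteristics of Linear Rules}

Let $\bX\in\mathbb{R}^p$ be the vector of biomarkers, and let $D=1$ for cases and $D=0$ for controls. A linear rule is an element of $\Omega=\{(\btheta,\delta)\in\mathbb{R}^p\times\mathbb{R}:\|\btheta\|=1\}$, where $\|\cdot\|$ is the Euclidean norm. It declares a positive result when $\btheta^\top\bX>\delta$. We write
\[
R_d(\btheta,\delta)=P(\btheta^\top\bX>\delta\mid D=d),
\]
so that $R_1=\TPR$ and $R_0=\FPR$. For a level $u\in(0,1)$, the feasible rules and their best TPR are
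\[
\Omega_u=\{(\btheta,\delta)\in\Omega:\FPR(\btheta,\delta)\le u\},\qquad
V(u)=\sup_{\Omega_u}\TPR .
\]
Thus $V$ is the upper envelope of the receiver operating characteristic (ROC) curves of all linear combinations.

\subsection{Consistency of Constrained Combinations}

Maximizing the TPR under a bound on the FPR is also known as Neyman--Pearson classification. \citet{cannon2002} and \citet{scott2005} analyzed it for VC classes of rules, with a relaxed empirical constraint. The use of a uniform error bound to nest true and empirical feasible sets comes from this literature. \citet{rigollet2011} used convex surrogate losses, and relied on convexity to control how the optimal value depends on the level. For linear rules without smoothing, \citet{huang2022} and \citet{huang2026} developed cube-root asymptotics. The latter assumes a well-separated optimal combination and eliminates the threshold by means of a quantile, a standard device that we use in Lemma~\ref{lem:value}.

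Smoothed constraints have been studied in stochastic programming. \citet[Theorems 3.4 and 3.5]{pena2020} proved a related consistency result for a known objective on a compact domain, using a general uniform law of large numbers and a subsequence argument. More recently, \citet{osom2026} treated a constraint on the positive predictive value, taking their uniform convergence from Lemma 2 of \citet{meisner2019}.

Uniform laws of large numbers for half-spaces are much older \citep{wolfowitz1954,rao1962}. Proving such laws by cutting the space into small cells is classical as well \citep[see][]{billingsley1967}, and our passage from single cells to unions of cells is the argument of \citet{scheffe1947}. We claim none of these devices as new. Our contribution is to combine them into a short proof, which invokes none of the results just cited.

\section{Methodology}

\subsection{Description}

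Suppose we observe cases $\bX_{11},\ldots,\bX_{1n_1}$ and controls $\bX_{01},\ldots,\bX_{0n_0}$, with $n=n_0+n_1$. Let $\Phi$ be the standard normal distribution function, and let $h=h_n>0$ be a bandwidth tending to zero. The smoothed rates are
\[
\tilde R_d(\btheta,\delta)=\frac1{n_d}\sum_{i=1}^{n_d}\Phi\left(\frac{\btheta^\top\bX_{di}-\delta}{h}\right),\qquad d\in\{0,1\}.
\]
Given $t\in(0,1)$, let $\tilde\Omega_t=\{(\btheta,\delta)\in\Omega:\tilde R_0(\btheta,\delta)\le t\}$, which is nonempty because it contains all rules with large enough $\delta$. The estimator of \citet{meisner2019} is any rule satisfying
\begin{equation}\label{eq:est}
(\tilde\btheta_t,\tilde\delta_t)\in\tilde\Omega_t,\qquad
\tilde R_1(\tilde\btheta_t,\tilde\delta_t)\ \ge\ \sup_{\tilde\Omega_t}\tilde R_1-a_n,
\end{equation}
where the tolerances $a_n>0$ decrease to zero.

\subsection{Asymptotic Properties}

The original conditions, with their original numbering, are as follows.
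\begin{enumerate}
\item[(1)] Cases and controls are sampled at random within their groups, with $n\to\infty$ and $n_1/n_0\to\rho\in(0,1)$.
\item[(2)] Within group $d$, the vectors $\bX_{d1},\bX_{d2},\ldots$ are independent with common law $F_d$.
\item[(3)] Neither $F_0$ nor $F_1$ is concentrated on a proper linear subspace of $\mathbb{R}^p$.
\item[(4)] There are finite constants $L$ and $C$ such that, in each group and for every unit vector $\btheta$, the distribution function of $\btheta^\top\bX$ is $L$-Lipschitz and its quantile function is $C$-Lipschitz.
\item[(5)] The TPR is a Lipschitz function on $\Omega$.
\end{enumerate}

\begin{theorem}[\citealp{meisner2019}, Theorem 1]\label{thm:main}
Assume conditions (1)--(5) and fix $t\in(0,1)$. Then, with probability one,
\begin{itemize}
\item[(a)] $\limsup_n\FPR(\tilde\btheta_t,\tilde\delta_t)\le t$; and
\item[(b)] $\TPR(\tilde\btheta_t,\tilde\delta_t)\longrightarrow V(t)=\sup_{\Omega_t}\TPR$.
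\end{itemize}
\end{theorem}

Appendix A contains the proof, preceded by two lemmas. Lemma~\ref{lem:value} shows that $V$ is Lipschitz. Lemma~\ref{lem:unif} shows that the largest error in the smoothed rates,
\[
e_n=\max_{d\in\{0,1\}}\ \sup_{\Omega}\,|\tilde R_d-R_d|,
\]
tends to zero almost surely. This is also the conclusion of Lemma 2 of \citet{meisner2019}, and we derive it from scratch. The theorem then follows from the bounds
\begin{equation}\label{eq:bounds}
\FPR(\tilde\btheta_t,\tilde\delta_t)\le t+e_n,\qquad
|\TPR(\tilde\btheta_t,\tilde\delta_t)-V(t)|\le(LC+2)e_n+a_n,
\end{equation}
which hold for every dataset with $e_n<\min(t,1-t)$. Conditions (3) and (5) are never used, and condition (1) is used only to ensure that $n_0,n_1\to\infty$.

\subsection{Implementation Details}

In practice, \citet{meisner2019} choose the bandwidth from the data and relax the constraint slightly. The proof accommodates both choices as it stands.

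First, Lemma~\ref{lem:unif} is proved one sample path at a time, so $h>0$ may depend on the data as long as $h\to0$ almost surely. This includes $h=\tilde\sigma n^{-1/2}$, where $\tilde\sigma$ is the sample standard deviation of an initial combination with unit norm. Indeed, $\tilde\sigma^2\le(n-1)^{-1}\sum_{d,i}\|\bX_{di}\|^2$, and the biomarkers are bounded under condition (4), since a Lipschitz quantile function is bounded.

Second, suppose the constraint is $\tilde R_0\le t+\alpha_n$ with $\alpha_n\to0$, for example $\alpha_n=1/(2n_0)$. Applying \eqref{eq:bounds} at level $t+\alpha_n$ and using $|V(t+\alpha_n)-V(t)|\le LC|\alpha_n|$ gives (a) and (b) again.

\section{Discussion}

We have shown that consistency of the smoothed estimator follows from the strong law of large numbers and two elementary observations. A half-space is well approximated by a union of small cubes, and the envelope of the ROC curves is continuous. Because the proof compares FPR levels and never compares parameter values, it needs no distance between feasible sets and no existence or uniqueness of an optimal rule.

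The argument also shows how little of condition (4) matters. That condition forces bounded support, and so excludes normal and lognormal biomarkers. Appendix B, which is not needed for Theorem~\ref{thm:main}, replaces it with plain continuity and thereby covers these distributions. The grid argument is not designed to give sharp rates of convergence, for which empirical process methods remain the appropriate tool.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

\begin{lem}\label{lem:value}
Under condition (4), the function $V$ is $LC$-Lipschitz on $(0,1)$.
\end{lem}

\begin{proof}
Let $q_{\btheta}(u)$ be the $(1-u)$th quantile of $\btheta^\top\bX$ among controls, so that $\FPR(\btheta,\delta)\le u$ if and only if $\delta\ge q_{\btheta}(u)$. The TPR is nonincreasing in $\delta$, and hence
\begin{equation}\label{eq:envelope}
V(u)=\sup_{\|\btheta\|=1}\TPR\{\btheta,q_{\btheta}(u)\}.
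\end{equation}
Each function of $u$ in this supremum is the composition of an $L$-Lipschitz map with a $C$-Lipschitz map. A finite-valued supremum of $LC$-Lipschitz functions is $LC$-Lipschitz.
\end{proof}

\begin{lem}\label{lem:unif}
Under conditions (1), (2) and (4), $e_n\to0$ almost surely.
\end{lem}

\begin{proof}
Fix a group $d$, drop it from the notation, and let $\hat F$ be the empirical law of its sample. Given $\eta>0$, partition $\mathbb{R}^p$ into countably many half-open cubes $Q$ of diameter $\eta$, and put
\[
\Delta_n=\sum_Q\max\{F(Q)-\hat F(Q),\,0\}.
\]
By the strong law of large numbers, almost surely every term tends to zero. The terms are bounded by the summable numbers $F(Q)$, so $\Delta_n\to0$ almost surely by dominated convergence. Moreover, $\hat F(A)\ge F(A)-\Delta_n$ for every union $A$ of cubes.

For $(\btheta,\delta)\in\Omega$, take $A$ to be the union of the cubes that meet the half-space $\{\bx:\btheta^\top\bx>\delta+2\eta\}$. Then $F(A)\ge R(\btheta,\delta+2\eta)\ge R(\btheta,\delta)-2L\eta$. Since $\|\btheta\|=1$, every $\bx\in A$ satisfies $\btheta^\top\bx-\delta>\eta$, and so
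\[
\Phi\{(\btheta^\top\bx-\delta)/h\}\ \ge\ 1(\bx\in A)-\Phi(-\eta/h)\qquad\text{for all }\bx\in\mathbb{R}^p .
\]
Averaging over the sample gives
\[
\tilde R(\btheta,\delta)\ \ge\ \hat F(A)-\Phi(-\eta/h)\ \ge\ R(\btheta,\delta)-2L\eta-\Delta_n-\Phi(-\eta/h).
\]
Replacing $(\btheta,\delta)$ by $(-\btheta,-\delta)$ turns $\tilde R$ into $1-\tilde R$ and, because $\btheta^\top\bX$ has no atoms, turns $R$ into $1-R$. The same inequality therefore bounds $\tilde R-R$ from above, and
\[
\sup_\Omega|\tilde R-R|\ \le\ 2L\eta+\Delta_n+\Phi(-\eta/h).
\]
As $n\to\infty$, the right side tends to $2L\eta$ almost surely. Taking $\eta=1,1/2,1/3,\ldots$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:unif}, we may fix a sample path on which $e_n\to0$ and take $n$ so large that $e_n<\min(t,1-t)$. Since $|\tilde R_0-R_0|\le e_n$,
\[
\Omega_{t-e_n}\ \subseteq\ \tilde\Omega_t\ \subseteq\ \Omega_{t+e_n}.
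\]
The second inclusion gives $\FPR(\tilde\btheta_t,\tilde\delta_t)\le t+e_n$, which proves (a). It also gives the first inequality in
\begin{equation}\label{eq:squeeze}
V(t+e_n)\ \ge\ \TPR(\tilde\btheta_t,\tilde\delta_t)\ \ge\ \sup_{\tilde\Omega_t}\tilde R_1-a_n-e_n\ \ge\ V(t-e_n)-a_n-2e_n .
\end{equation}
The second inequality follows from \eqref{eq:est} and the third from the first inclusion, each together with $|\tilde R_1-R_1|\le e_n$. By Lemma~\ref{lem:value}, both ends of \eqref{eq:squeeze} are within $(LC+2)e_n+a_n$ of $V(t)$. This proves \eqref{eq:bounds} and (b).
\end{proof}

\section*{Appendix B: Biomarkers with unbounded support}

\begin{prop}
Assume conditions (1) and (2). Suppose that, for every unit vector $\btheta$, the distribution function of $\btheta^\top\bX$ is continuous in both groups, and its quantile function among controls is continuous on $(0,1)$. Then conclusions (a) and (b) of Theorem~\ref{thm:main} hold for every $t\in(0,1)$.
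\end{prop}

These hypotheses hold whenever $F_0$ and $F_1$ have densities and $F_0$ has connected support, since each combination then has an interval as its support among controls.

\begin{proof}
In view of the proof of Theorem~\ref{thm:main} up to \eqref{eq:squeeze}, it suffices to show that $e_n\to0$ almost surely and that $V$ is continuous.

Allow $\delta\in[-\infty,\infty]$. If $(\btheta_k,\delta_k)\to(\btheta,\delta)$, then $1(\btheta_k^\top\bx>\delta_k)\to1(\btheta^\top\bx>\delta)$ outside the $F_d$-null set $\{\btheta^\top\bx=\delta\}$. By dominated convergence, $R_d$ is continuous on the compact set $\{\|\btheta\|=1\}\times[-\infty,\infty]$. It follows that
\[
w(\eta)=\max_d\ \sup_{(\btheta,\delta)\in\Omega}\{R_d(\btheta,\delta)-R_d(\btheta,\delta+2\eta)\}\longrightarrow0\qquad\text{as }\eta\downarrow0,
\]
because, when $\eta_k\to0$, any sequences $(\btheta_k,\delta_k)$ and $(\btheta_k,\delta_k+2\eta_k)$ have a common limit along a subsequence. The proof of Lemma~\ref{lem:unif} now applies with $w(\eta)$ in place of $2L\eta$.

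Next, let $(\btheta_k,u_k)\to(\btheta,u)$ with $u\in(0,1)$, write $q=q_{\btheta}(u)$, and fix $\epsilon>0$. By continuity of $q_{\btheta}$, some $u'<u$ satisfies $q_{\btheta}(u')\le q+\epsilon$. Hence
\[
R_0(\btheta,q+\epsilon)\ <\ u\ <\ R_0(\btheta,q-\epsilon),
\]
the second inequality holding by the definition of $q$. For large $k$, both inequalities remain true with $(\btheta_k,u_k)$ in place of $(\btheta,u)$, so that $|q_{\btheta_k}(u_k)-q|\le\epsilon$. Thus $q_{\btheta}(u)$ is jointly continuous in $(\btheta,u)$, and so is $\TPR\{\btheta,q_{\btheta}(u)\}$. By \eqref{eq:envelope}, $V$ is the maximum of this function over the compact unit sphere, and is therefore continuous.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley and Tops{\o}e(1967)]{billingsley1967}
Billingsley, P. and Tops{\o}e, F. (1967). Uniformity in weak convergence. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} \textbf{7}, 1--16.

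\bibitem[Cannon et al.(2002)]{cannon2002}
Cannon, A., Howse, J., Hush, D. and Scovel, C. (2002). Learning with the Neyman--Pearson and min-max criteria. Technical report, Los Alamos National Laboratory.

\bibitem[Huang(2026)]{huang2026}
Huang, Y. (2026). Tightening control in Neyman--Pearson linear classification. arXiv:2607.03590.

\bibitem[Huang and Sanda(2022)]{huang2022}
Huang, Y. and Sanda, M. G. (2022). Linear biomarker combination for constrained classification. \emph{Annals of Statistics} \textbf{50}, 2793--2815.

\bibitem[Meisner et al.(2019)]{meisner2019}
Meisner, A., Carone, M., Pepe, M. S. and Kerr, K. F. (2019). Combining biomarkers by maximizing the true positive rate for a fixed false positive rate. arXiv:1910.02087. Published in \emph{Biometrical Journal} (2021); our numbering and comparisons refer to the arXiv version.

\bibitem[Osom et al.(2026)]{osom2026}
Osom, A., Lopez, C., Alexander, A., Chari, S., Feng, Z. and Zhao, Y.-Q. (2026). Developing performance-guaranteed biomarker combination rules with integrated external information under practical constraint. arXiv:2602.17984.

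\bibitem[Pe\~na-Ordieres et al.(2020)]{pena2020}
Pe\~na-Ordieres, A., Luedtke, J. R. and W\"achter, A. (2020). Solving chance-constrained problems via a smooth sample-based nonlinear approximation. \emph{SIAM Journal on Optimization} \textbf{30}, 2221--2250. arXiv:1905.07377.

\bibitem[Ranga Rao(1962)]{rao1962}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} \textbf{33}, 659--680.

\bibitem[Rigollet and Tong(2011)]{rigollet2011}
Rigollet, P. and Tong, X. (2011). Neyman--Pearson classification, convexity and stochastic constraints. \emph{Journal of Machine Learning Research} \textbf{12}, 2831--2855.

\bibitem[Scheff\'e(1947)]{scheffe1947}
Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Annals of Mathematical Statistics} \textbf{18}, 434--438.

\bibitem[Scott and Nowak(2005)]{scott2005}
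Scott, C. and Nowak, R. (2005). A Neyman--Pearson approach to statistical learning. \emph{IEEE Transactions on Information Theory} \textbf{51}, 3806--3819.

\bibitem[Wolfowitz(1954)]{wolfowitz1954}
Wolfowitz, J. (1954). Generalization of the theorem of Glivenko--Cantelli. \emph{Annals of Mathematical Statistics} \textbf{25}, 131--138.

\end{thebibliography}

\end{document}
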